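\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usetikzlibrary{arrows.meta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}

\title{Merging Stable Frontiers with Hidden Variables and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal graph with hidden variables, a response can have several incomparable stable frontiers. Each gives a regression function that is invariant across environments. This paper asks whether these regressions can be merged into one prediction function, or into a few, that match the best stable regression in every environment. We answer the question for all directed mixed graphs, with or without cycles, in which no intervention acts on a relative of the response. The number of functions needed in the worst case is exactly the number of maximal stable frontiers. This remains true if the functions may use all predictors, may be chosen with full knowledge of the model, and may lose any fixed factor in risk. In particular, the worst-case price of using a single function is either one or infinite. In acyclic graphs, an infinite price already arises from an observational distribution and one hard intervention. In contrast, acyclic linear Gaussian models always permit merging, and so do some graphs with interventions on the district of the response.
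\end{abstract}

\section{Introduction}

A set of predictors is intervention-stable if it separates the response from the interventions. Its regression function is then the same in all environments. Without hidden variables and cycles, one such set is enough: the stable blanket of \cite{Pfister} is at least as predictive as every other stable set, in each environment \cite{Kuhne}. Xiang \cite{Xiang} extended the construction to graphs with hidden variables and cycles. There it yields a family of sets, called stable frontiers, together with sufficient conditions for the family to have only one member.

When several frontiers exist, it is tempting to combine them. Their union need not be stable, but one can average their regressions, as stabilized regression does \cite{Pfister}, or switch between them according to the observed predictors. Can some combination be as good as the best frontier in every environment?

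\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,thick,
 v/.style={circle,draw,minimum size=9mm,inner sep=0pt}]
\node[draw,minimum size=8mm] (i) at (0,0) {$I$};
\node[v] (a) at (2,0) {$X^1$};
\node[v] (b) at (4,0.8) {$X^2$};
\node[v] (c) at (4,-0.8) {$X^3$};
\node[v,double] (y) at (6,0) {$Y$};
\draw[->] (i)--(a); \draw[<->] (a)--(b); \draw[->] (a)--(c);
\draw[->] (y)--(b); \draw[->] (y)--(c);
\end{tikzpicture}
\caption{A graph with two maximal stable frontiers, $\{X^2\}$ and $\{X^1,X^3\}$.}
\label{fig}
\end{figure}

Figure~\ref{fig} shows what can go wrong. Let $Y$ and a hidden variable $H$ be independent bits that equal $1$ with probabilities $\delta$ and $\delta^2$, and put
\[
X^1=1-H,\qquad X^2=Y\oplus H,\qquad X^3=X^1Y,
\]
where $\oplus$ is addition modulo $2$. A second environment sets $X^1$ to $0$. The prediction $X^3$ has mean squared error $\delta^3$ in the first environment, and $X^2$ has error $\delta^2$ in the second. Now consider the observation $X=(0,1,0)$. It occurs together with $Y=0$ with probability $\delta^2(1-\delta)$ in the first environment, and together with $Y=1$ with probability $\delta(1-\delta^2)$ in the second. Whatever is predicted there, a factor of at least $(1-\delta)/(4\delta)$ is lost in one environment.

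Earlier work mainly concerns the selection of one invariant set, by predictive performance \cite{Rojas,Magliacane} or by worst-case risk \cite{Liu}. Kamath et al.\ \cite{Kamath} give an example in which the best invariant predictor changes with the environment. A change of ranking does not by itself exclude a further function that dominates all the candidates. K\"uhne et al.\ \cite{Kuhne} study when the stable blanket minimizes the worst-case risk, and Kostin et al.\ \cite{Kostin} study finite-sample adaptation with a collection of maximal invariant sets. Our benchmark resembles the best-expert benchmark in robust forecast aggregation \cite{Arieli}. Here, however, each expert has an invariant conditional distribution, and the graph restricts how the dependence between experts can change.

\paragraph{Contribution}
Let $N$ be the number of maximal stable frontiers. It is easy to see that $N$ prediction functions suffice to match the best stable regression in every environment. Our main result, Theorem~\ref{main}, shows for every graph in the main settings of \cite{Xiang} that $N-1$ functions do not suffice, even up to an arbitrary constant factor. Theorem~\ref{hard} shows that one hard intervention is enough to defeat a single function when $N\geq2$ and no intervention target lies on a cycle. We also identify two situations in which merging is possible.

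\paragraph{Outline}
Section~2 fixes the setting. Section~3 describes the maximal stable frontiers and their conflicts. Section~4 develops tools for constructing models on a given graph, and Section~5 proves the main results. Section~6 treats linear models and interventions on the district of the response.

\section{Preliminaries}

\subsection{Mixed Graphs and Separation}

Let $\mathcal G$ be a directed mixed graph whose nodes are the response $Y$, the predictors $1,\dots,p$, and intervention nodes $I^1,\dots,I^m$. Put $V=\{Y,1,\dots,p\}$. Every edge at an intervention node is directed from it into $V$. The children of the intervention nodes are the \emph{targets}, and they form the set $T$.

We write $pa$ and $an$ for parents and ancestors within $V$, and every node is its own ancestor. A set $A\subseteq V$ is \emph{ancestral} if $an(A)=A$. Two distinct nodes are \emph{linked} if they are joined by a bidirected edge or belong to the same strongly connected component (SCC). The \emph{relatives} of $Y$ are $Y$ and the nodes connected to it by a sequence of links. In an acyclic graph they form the district of $Y$.

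A path with endpoints outside $S$ is \emph{$\sigma$-blocked} by $S$ if it has a collider outside $an(S)$, or if it has an inner node in $S$ from which a directed edge of the path leads into another SCC. Otherwise it is \emph{open}. Every node on an open path is an intervention node or an ancestor of $S$ or of an endpoint. Two sets are \emph{$\sigma$-separated} by $S$ if no path between them is open. For acyclic graphs this is $m$-separation. A set $S$ of predictors is \emph{stable} if it $\sigma$-separates $Y$ from all intervention nodes.

\subsection{Structural Causal Models and Risks}

\begin{setting}\label{setting}
No target is a relative of $Y$. A \emph{model} for $\mathcal G$ is a structural causal model (SCM) in which each variable of $V$ is a real function of its parents in $\mathcal G$ and of exogenous variables. An assignment may ignore some of its arguments. The exogenous variables are independent, and two nodes share one only if they are joined by a bidirected edge. The SCM is uniquely solvable with respect to each SCC. The intervention variables take finitely many values. Each environment $e$ fixes their values and gives a distribution $P_e$ of $(X,Y)$ with $E_eY^2<\infty$.
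\end{setting}

This covers the graphs of Settings 3.1, 4.1 and 5.1 in \cite{Xiang}. As in \cite{Bongers}, unique solvability with respect to a set of nodes means that their equations have a unique, measurable solution for almost all values of the exogenous variables and all values of the other nodes.

Unique solvability with respect to each SCC guarantees that $\sigma$-separation implies conditional independence \cite{Forre,Bongers}. We apply this with independent uniform intervention variables. For a stable set $S$, it gives one conditional distribution of $Y$ given $X^S$ that is valid in all environments. Let $f_S$ be its mean. For a measurable function $g$ of all predictors, put
\[
R_e(g)=E_e\bigl(Y-g(X)\bigr)^2,\qquad R_e^*=\min_{S\text{ stable}}R_e(f_S).
\]

\begin{definition}[Competitive Family]
Let $\kappa\geq1$. A finite family of prediction functions is \emph{$\kappa$-competitive} in a model if, for each environment $e$, it has a member $g$ with $R_e(g)\leq\kappa R_e^*$.
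\end{definition}

The functions may depend on the whole model, and no invariance is required of them.

\section{Maximal Stable Frontiers}

\subsection{Cores and Chains}

\begin{definition}[Stable Frontier]
Let $A$ be an ancestral set containing $Y$. Its \emph{core} $K(A)$ consists of $Y$, the children of $Y$ in $A$, and all nodes connected to these by links within $A$. Put
\[
B(A)=\bigl(K(A)\cup pa(K(A))\bigr)\setminus\{Y\}.
\]
A \emph{chain} is a sequence $u_1,\dots,u_k$ of distinct predictors in which $u_1$ is a target, consecutive nodes are linked, and $u_k$ is a child of $Y$. We call $A$ \emph{safe} if it contains no chain, and we then call $B(A)$ a \emph{stable frontier}. The stable frontiers that are maximal under inclusion are denoted by $F_1,\dots,F_N$.
\end{definition}

Since no target is a relative of $Y$, a set $A$ is safe exactly when $K(A)\cap T=\emptyset$. For the same reason $an(Y)$ is safe, so $N\geq1$. Every stable frontier contains $pa(Y)$.

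The maps $K$ and $B$ are increasing. If $F=B(A)$, then $an(F\cup\{Y\})=an(K(A))$ lies between $K(A)$ and $A$, and hence has core $K(A)$. Thus a frontier determines its core. We write $K_i$ for the core of $F_i$ and put $A_i=an(K_i)$.

The next proposition adapts the usual arguments for Markov blankets and inducing paths \cite{Richardson,RS,Xiang}.

\begin{proposition}\label{sep}
\begin{enumerate}[(i)]
\item If $A$ is safe and $B(A)\subseteq S\subseteq A\setminus\{Y\}$, then $S$ $\sigma$-separates $Y$ from the intervention nodes and from $A\setminus(S\cup\{Y\})$.
\item If $S$ is stable, then $an(S\cup\{Y\})$ is safe.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that an open path leads from $Y$ to one of these nodes. All its nodes in $V$ belong to $A$. Let $w$ be its first node outside $K(A)$, and let $v$ be the preceding node. Since $v$ is not a target, $w\in A$. The two nodes are not linked, so the edge between them is directed and joins different SCCs. If it is $v\to w$, then $v\neq Y$, and $v\in S$ blocks the path. If it is $w\to v$, then $w\in S$, so $w$ is an inner node and blocks the path.

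(ii) Suppose that $an(S\cup\{Y\})$ contains a chain, and take a shortest one. It meets each SCC in at most two nodes, which are consecutive, and it avoids the SCC of $Y$. Replace each link inside an SCC by a directed path inside that SCC. We obtain a path $I\to u_1\cdots u_k\leftarrow Y$ with inner nodes in $an(S\cup\{Y\})$. No directed edge of this path leads from an inner node into another SCC. If all inner nodes lie in $an(S)$, the path is therefore open. Otherwise, stop at the first inner node outside $an(S)$ and continue along a directed path to $Y$. This continuation avoids $an(S)$, so the result is a path and is open. Both cases contradict stability.
\end{proof}

The frontiers in \cite{Xiang} are the sets $B(A)$ for $A=N^{-int}(E)\cup\{Y\}$, in the notation of that paper. These sets $A$ are safe, and every safe set is contained in one of them, by Proposition~\ref{sep} and \cite[Theorems 5.16, 5.18 and Proposition 5.20]{Xiang}. The two definitions thus give the same maximal frontiers. Our proofs do not use this correspondence.

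\begin{corollary}\label{upper}
In every model, the family $f_{F_1},\dots,f_{F_N}$ is $1$-competitive.
\end{corollary}

\begin{proof}
Let $S$ be stable, put $A=an(S\cup\{Y\})$, and choose $F_i\supseteq B(A)$. By Proposition~\ref{sep},
\[
R_e(f_S)\geq R_e(f_{A\setminus\{Y\}})=R_e(f_{B(A)})\geq R_e(f_{F_i}).\qedhere
\]
\end{proof}

\subsection{Conflicts between Frontiers}

A \emph{route} in a core $K$ is a sequence $Y=w_0,w_1,\dots,w_q$ of distinct nodes of $K$, with $q\geq0$, such that $w_1$ is a child of $Y$ or is linked to $Y$, and all later consecutive nodes are linked. Every node of $K$ is the last node of a route. We call a frontier \emph{childless} if it contains no child of $Y$.

\begin{proposition}\label{conflict}
If $j\neq l$, there is a route $\pi$ in $K_j$ such that $an(\pi)\cup A_l$ contains a chain.
\end{proposition}

\begin{proof}
Since $F_j\not\subseteq F_l$, there is a node $v\in K_j\setminus K_l$. Let $\pi$ be a route to $v$ in $K_j$, and put $A=an(\pi)\cup A_l$. If $A$ were safe, maximality would give $B(A)=F_l$, and hence $K(A)=K_l$. But $v\in K(A)$.
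\end{proof}

A chain contains both a target and a child of $Y$. So at most one $A_i$ contains no target, and at most one $F_i$ is childless. We number the frontiers as follows. If some $A_i$ contains no target, it receives index $1$. A childless frontier that has not yet been numbered receives the smallest free index. The remaining indices are arbitrary.

\begin{proposition}\label{regions}
For each pair $j<l$ there are sets $D_j,\dots,D_N$ such that
\begin{enumerate}[(i)]
\item $D_i=an(\pi)$ for a route $\pi$ in $K_i$ if $F_i$ is childless, and $D_i=A_i$ otherwise;
\item $D_j\cup D_l$ contains a chain;
\item $D_i$ contains a target for every $i>j$.
\end{enumerate}
\end{proposition}

\begin{proof}
The union $A_j\cup A_l$ contains a chain, and $A_i$ contains a target for $i\geq2$. It remains to choose $\pi$ when some $F_i$ with $i\geq j$ is childless. If $i\notin\{j,l\}$, take a route whose last node has a target among its ancestors. If $i\in\{j,l\}$, take the route given by Proposition~\ref{conflict} for $F_i$ and the other frontier of the pair. This gives (ii). If $i=l$, our numbering forces $j=1$ and $A_1\cap T=\emptyset$. The first node of the chain then lies in $D_l$, which gives (iii).
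\end{proof}

\section{Constructing SCMs with Hidden Variables and Cycles}

\subsection{Bit Systems}

\begin{definition}[Bit System]
A \emph{bit system} consists of finitely many independent sources and a finite ordered list of bits, each located at a node of $V$. A source is either a \emph{coin}, which is a finite-valued random variable known to one node, or a \emph{key}, which is a fair bit known to two linked nodes. A bit located at $v$ is a function of the sources known to $v$, of earlier bits located at $v$ or its parents, and, if $v$ is a target, of the environment.
\end{definition}

The bits located at a predictor will be observed, whereas the sources will not. A key along a bidirected edge is just a hidden variable. To produce a key inside an SCC, we implement by feedback an idea of Alpern and Schneider \cite{Alpern}: two random values are made public, and the secret is who contributed which.

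\begin{proposition}\label{realize}
Consider a bit system with finitely many environments, a real function $Z$ of the bits at $Y$, and $\epsilon>0$. There is a model that generates the sources and bits with their prescribed distribution and has the following properties.
\begin{enumerate}[(i)]
\item Each variable is a one-to-one Borel function of the bits at its node and of auxiliary variables, and $|Y-Z|\leq\epsilon$.
\item The auxiliary variables are jointly independent of the sources, and their distribution does not depend on the environment. They occur only at nodes on directed cycles.
\end{enumerate}
\end{proposition}

\begin{proof}
We first allow each node to hold a vector. In environment $e$, all intervention variables equal $e$. Coins and keys along bidirected edges are exogenous variables.

Consider a key for nodes $u,v$ in one SCC. Give them independent private variables $\xi,\xi'$, uniform on $[0,1)$. For a two-element set $Q\subset[0,1)$, let $\tau(Q)$ be its shift by $1/3$ modulo $1$, so that $\tau(Q)\neq Q$. Give $u$ an auxiliary coordinate $Q$ with such values, and copy it along a directed path to $v$. There, append the indicator of $\xi'\in Q$, and copy the pair along a directed path back to a parent of $u$. Each copy occupies a new coordinate. On reading the pair $(Q',\iota)$, the node $u$ sets
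\[
Q=\begin{cases}Q'&\text{if }\iota=1\text{ and }\xi\in Q',\\ \tau(Q')&\text{otherwise.}\end{cases}
\]
Any solution has $Q'=Q$. So for $\xi\neq\xi'$ the only solution is $Q=\{\xi,\xi'\}$ and $\iota=1$. Using the copies they receive, $u$ computes the indicator of $\xi=\min Q$ and $v$ computes that of $\xi'=\max Q$. Both obtain the indicator of $\xi<\xi'$, which is a fair bit independent of $Q$. Use a separate loop for each such key.

The loops do not depend on the bits of the system, which are computed recursively in their given order. References to earlier bits at the same node are removed by substitution. If the values of some nodes are fixed, each loop is either intact or cut, and a cut loop is solved recursively. Hence the equations are uniquely solvable with respect to every set of nodes.

Finally, encode each vector by a Borel injection into $\mathbb R$. Since $Z$ has finitely many values, the injection for $Y$ can send the level sets of $Z$ into disjoint short intervals around those values. The assignments decode their arguments, using a fixed default outside the range of the encoding.
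\end{proof}

\subsection{Conditional Disclosure}

We next arrange that a frontier learns a bit at $Y$ when a flag is raised, and that nothing is revealed when no flag is raised. This is a form of conditional disclosure of secrets \cite{Gertner}. We use the parity construction along bidirected paths that is familiar from causal identification \cite{Shpitser}.

\begin{proposition}\label{disclose}
In a bit system, let $y$ be a bit at $Y$, and designate some bits at predictors as \emph{flags}. Assign to each flag a stable frontier $F$ and a route $\pi$ in its core, such that the flag is located in $an(\pi)$. Whenever $F$ is childless and $\pi$ has a node $w_1$, assume that $y$ is a function of keys known to $w_1$. Then one can add keys and bits, including a bit $\psi$ at $Y$, by rules that do not involve the environment, such that the following hold.
\begin{enumerate}[(i)]
\item For each stable frontier $F$ and each default $d\in\{0,1\}$, some binary function of the bits in $F$ equals $\psi$, except possibly when $y\neq d$ and all flags assigned to $F$ are $0$.
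\item If all flags are $0$, then $\psi=y$. Given any values of the original sources for which all flags are $0$, the added bits at predictors have one fixed distribution.
\end{enumerate}
\end{proposition}

\begin{proof}
Copy each flag located in $an(Y)$ along a directed path to a parent of $Y$, and call the last copy a \emph{switch}. Put $\psi=y$ if all switches are $0$, and $\psi=0$ otherwise. Every frontier observes all switches.

Let $x$ be any other flag, with frontier $F$ and route $\pi$. After shortening $\pi$, we may assume that $x$ is located in $an(w_q)$, where $w_q$ is the last node and $q\geq1$. Copy $x$ along a directed path to $w_q$. If $w_1$ is a child of $Y$ or can compute $y$ from its keys, put $z_0=y$. Otherwise $w_1$ is linked to $Y$ and $F$ contains a child of $Y$. In that case let $z_0$ be a new key for $Y$ and $w_1$, locate $y\oplus z_0$ at $Y$, and copy this bit to that child. For $1\leq a<q$, let $z_a$ be a new key for $w_a$ and $w_{a+1}$, and locate $z_{a-1}\oplus z_a$ at $w_a$. Locate $xz_{q-1}$ at $w_q$.

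The frontier $F$ observes $x$. If $x=1$, the bits just described in $F$, other than the copies of $x$, sum to $y$ modulo $2$. If $x=0$, the last of them is $0$, and the others are independent fair bits given the original sources. Different flags use different keys, which proves (ii). For (i), output $0$ if a switch is $1$. Otherwise output $y$ if it has been disclosed to $F$, and output $d$ if it has not.
\end{proof}

\subsection{Rare Events along a Chain}

The nodes of a chain may alternate many times between two conflicting frontiers. The following choice of probabilities extends the introductory example to any such pattern. Given colors $c_1,\dots,c_k\in\{0,1\}$ and $0<\delta\leq1/2$, let $h_1,\dots,h_k$ be independent bits with
\begin{equation}\label{law}
P(h_r=c_r)=\begin{cases}1/2&\text{if }r<k\text{ and }c_{r+1}=c_r,\\ \delta^2&\text{if }r<k\text{ and }c_{r+1}\neq c_r,\\ \delta&\text{if }r=k.\end{cases}
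\end{equation}
For $s\in\{0,1\}$, put $W_s=P(h_1=\dots=h_k=s)$. With the convention $h_0=s$, define
\[
\mathcal B_s=\{h_k\neq s,\ \text{and } h_{r-1}=h_r\text{ for every }r\text{ with }c_r=s\}.
\]

\begin{proposition}\label{rare}
For both values of $s$, we have $W_s\geq\delta^{2k}$ and $P(\mathcal B_s)\leq4^k\delta W_s$.
\end{proposition}

\begin{proof}
The first bound is immediate from \eqref{law}. Let $\nu$ be the number of maximal runs of color $s$. On $\mathcal B_s$, each such run $[a,b]$ satisfies $h_{a-1}=h_b$. Thus either $h_b=s=c_b$, or $a>1$ and $h_{a-1}=1-s=c_{a-1}$. For $b<k$, this alternative has probability at most $2\delta^2$. Different runs involve different bits.

If $c_k\neq s$, then $\mathcal B_s$ also requires $h_k=c_k$, which involves a further bit. Hence
\[
P(\mathcal B_s)\leq(2\delta^2)^\nu\delta,\qquad W_s\geq2^{-k}\delta^{2\nu}.
\]
If $c_k=s$, the last run must satisfy the second alternative, since $h_k\neq s$. Hence
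\[
P(\mathcal B_s)\leq(2\delta^2)^\nu,\qquad W_s\geq2^{-k}\delta^{2\nu-1}.
\]
In both cases the ratio is at most $2^{k+\nu}\delta\leq4^k\delta$.
\end{proof}

\section{Merging Stable Frontiers}

\subsection{The Number of Prediction Functions}

\begin{theorem}\label{main}
Let $\mathcal G$ be as in Setting~\ref{setting}, with $N$ maximal stable frontiers, and let $\kappa\geq1$. There is a model with a bounded response and $N$ environments in which no function $g$ satisfies $R_e(g)\leq\kappa R_e^*$ in two different environments. The distributions $P_e$ are mutually absolutely continuous. If $\mathcal G$ is acyclic, all variables take finitely many values.

Consequently, for every $\kappa\geq1$, the least number $n$ such that every model for $\mathcal G$ has a $\kappa$-competitive family of at most $n$ functions is $N$.
\end{theorem}

\begin{proof}
The last statement follows from the first and Corollary~\ref{upper}. We may assume $N\geq2$. Let $\delta\leq1/2$ be a power of $1/2$, and put
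\[
M=\binom N2,\qquad \rho_i=\delta^{(2p+1)i}\quad(1\leq i\leq N).
\]
We construct environments $1,\dots,N$ such that $F_i$ has risk $O(\delta\rho_i)$ in environment $i$, while any function has risk at least of order $\rho_i$ for all but one $i$.

\medskip\noindent\emph{Step 1: one module for each pair.}
Fix $j<l$. Take the sets $D_i$ and a chain $u_1,\dots,u_k$ from Proposition~\ref{regions}. Put $c_r=1$ if $u_r\in D_l$, and $c_r=0$ otherwise. With $W_0,W_1$ as in Proposition~\ref{rare}, define $\alpha>0$ and $\lambda$ by
\begin{equation}\label{scale}
\alpha^2W_0=\rho_j,\qquad \alpha^2\lambda W_1=\rho_l.
\end{equation}
Since $\delta^{2p}\leq W_s\leq1$, we have $\lambda\leq\delta$, and $\alpha^2\leq\delta\rho_i$ for all $i<j$.

Generate $h_1,\dots,h_k$ according to \eqref{law} as follows. For $r<k$, compute $h_r$ from keys for $u_r$ and $u_{r+1}$. Locate $y=h_k$ at $Y$, where its child $u_k$ can read it. If Proposition~\ref{regions} uses a route for a childless frontier and this route has a node $w_1$, compute $y$ from keys for $Y$ and $w_1$. Otherwise use a coin of $Y$. None of the $h_r$ is located at a predictor.

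The module has two kinds of flags.
\begin{enumerate}[(a)]
\item For $r\geq2$, locate $x_r=h_{r-1}\oplus h_r$ at $u_r$. At the target $u_1$, locate $x_1=\max\{\beta,h_0\oplus h_1\}$. Here $\beta$ is a fair coin, and $h_0$ equals $1$ in environment $l$ and $0$ elsewhere. Assign $x_r$ to $F_l$ if $c_r=1$, and to $F_j$ otherwise.
\item For each $i>j$, locate an \emph{alarm} $a_i$ at a target in $D_i$, generate it from new coins, and assign it to $F_i$. Outside environment $i$ it is a fair bit. In environment $i$ it equals $0$ with probability $\lambda$ if $i=l$, and it always equals $1$ if $i\neq l$.
\end{enumerate}
Each flag assigned to $F_i$ is located in $D_i$. There is at most one childless frontier, and all its flags can use the same route. So Proposition~\ref{disclose} applies and supplies a bit $\psi$.

Build the $M$ modules from independent sources, and index them by $\gamma$. Apply Proposition~\ref{realize} with
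\[
Z=\sum_\gamma\alpha_\gamma\psi_\gamma,\qquad
\epsilon=\min\Bigl\{\sqrt{\delta\rho_N},\ \min_\gamma\alpha_\gamma/4\Bigr\}.
\]

\medskip\noindent\emph{Step 2: the risk of $F_i$ in environment $i$.}
In module $(j,l)$, let $\hat\psi$ be the function of $X^{F_i}$ given by Proposition~\ref{disclose}(i), with default $1$ if $i=l$ and $0$ otherwise. There are four cases in environment $i$.
\begin{enumerate}[(i)]
\item If $i<j$, then $\alpha^2\leq\delta\rho_i$.
\item If $i=j$, an error implies $\mathcal B_0$.
\item If $i=l$, an error implies the independent events $\mathcal B_1$ and $\{a_l=0\}$.
\item If $i>j$ and $i\neq l$, there is no error, because $a_i=1$.
\end{enumerate}
By Proposition~\ref{rare} and \eqref{scale}, in all cases $\alpha^2P_i(\hat\psi\neq\psi)\leq4^p\delta\rho_i$. The prediction $\sum_\gamma\alpha_\gamma\hat\psi_\gamma$ uses only the stable set $F_i$. The triangle inequality in $L^2(P_i)$ bounds its risk and gives
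\begin{equation}\label{small}
R_i^*\leq(M+1)^24^p\,\delta\rho_i.
\end{equation}

\medskip\noindent\emph{Step 3: an event on which two environments look alike.}
Call a module \emph{neutral} if $\beta$ and all its alarms equal $1$. This has probability at least $2^{-N}$ in every environment. Given neutrality, $x_1=1$, and the distribution of all bits of the module does not depend on the environment.

Fix $j<l$. Let $\Omega_j$ be the event that all modules other than $(j,l)$ are neutral, and that in module $(j,l)$ the coin $\beta$ and all alarms are $0$ and $h_1=\dots=h_k=0$. Define $\Omega_l$ in the same way, but with $h_1=\dots=h_k=1$. Let $\alpha$ and $\psi$ refer to module $(j,l)$. By \eqref{scale},
\[
\alpha^2P_e(\Omega_e)\geq2^{-NM}\rho_e\qquad\text{for }e\in\{j,l\}.
\]

In environment $e\in\{j,l\}$, all flags of module $(j,l)$ vanish on $\Omega_e$. By Propositions~\ref{disclose}(ii) and~\ref{realize}(ii), the pair $(X,Z')$, where $Z'=Z-\alpha\psi$, therefore has the same distribution under $P_j(\cdot\mid\Omega_j)$ and $P_l(\cdot\mid\Omega_l)$. Under the first we have $Z=Z'$, and under the second $Z=Z'+\alpha$. For every function $g$, the $L^2$ norm of this common distribution satisfies
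\[
\|Z'-g(X)\|+\|Z'+\alpha-g(X)\|\geq\alpha.
\]
Since $|Y-Z|\leq\alpha/4$, there is an $e\in\{j,l\}$ with $E_e[(Y-g(X))^2\mid\Omega_e]\geq\alpha^2/16$. For this $e$,
\begin{equation}\label{large}
R_e(g)\geq2^{-NM-4}\rho_e.
\end{equation}

\medskip\noindent\emph{Step 4: absolute continuity.}
Let each target, independently and with probability $\eta>0$, replace the environment by a uniformly random one before computing its bits. The new distributions are mixtures, with positive weights, of the same finitely many distributions. They are thus mutually absolutely continuous. In environment $e$, the old distribution $P_e$ has weight at least $(1-\eta)^p$. The response and the predictions of Step 2 are bounded. So for small $\eta$, the bounds \eqref{small} and \eqref{large} each remain valid up to a factor $2$. Their constants depend only on $\mathcal G$, and a sufficiently small $\delta$ proves the theorem.
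\end{proof}

\begin{corollary}\label{dichotomy}
In Setting~\ref{setting}, the following are equivalent.
\begin{enumerate}[(i)]
\item One stable frontier contains all the others.
\item One stable set attains $R_e^*$ in every model and every environment.
\item For some finite $\kappa$, every model has a single $\kappa$-competitive function.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{upper} shows that (i) implies (ii), and (ii) clearly implies (iii). By Theorem~\ref{main}, (iii) forces $N=1$.
\end{proof}

The number of functions needed can be exponential. Take $n$ copies of Figure~\ref{fig} that share only $I$ and $Y$. A maximal frontier makes one of two choices in each copy, so $p=3n$ and $N=2^n$.

\subsection{A Single Hard Intervention}

The environments above change several mechanisms in a coordinated way. Much less is needed to rule out a single prediction function.

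\begin{theorem}\label{hard}
In Setting~\ref{setting}, suppose that $N\geq2$ and that no target lies on a directed cycle. There is a target $t$ with the following property. For every $\kappa\geq1$, some model with two environments, an observational one and the intervention $do(X^t=0)$, has no single $\kappa$-competitive function. Moreover, the interventional distribution is absolutely continuous with respect to the observational one.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{regions} to the pair $(1,2)$, and let $t=u_1$ be the first node of the chain. Let $D$ be one of $D_1,D_2$ that contains $t$, let $F$ be its frontier, and let $F'$ be the other frontier. Put $c_r=1$ if $u_r\in D$, and $c_r=0$ otherwise. Build one module as in Step 1, but with $h_0=1$, $\beta=0$ and no alarms. Assign the flags of color $1$ to $F$ and the others to $F'$. Realize the module with $Z=\psi$ and $\epsilon=\delta^{p+1}/4$, encoding the zero vector at $t$ by $0$. Let $P_1$ be the resulting distribution, and let $P_0$ be the distribution under $do(X^t=0)$.

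The node $t$ belongs to no core of a stable frontier and lies on no cycle. Its only coordinates are therefore $x_1$ and copies of flags located in $an(t)\subseteq D$, all of color $1$. The intervention thus leaves the flags of color $0$ and their disclosures intact. Also, $F'$ still observes the switches that determine whether $\psi=y$ or $\psi=0$. With default $0$, its prediction under $P_0$ errs only on $\mathcal B_0$, an event that does not involve $h_0$ because $c_1=1$. With default $1$, the prediction of $F$ under $P_1$ errs only on $\mathcal B_1$. By Proposition~\ref{rare}, these predictions have risk at most $4^{p+1}\delta W_s$ under $P_s$, for $s=0,1$.

Under $P_s$, condition on $h_1=\dots=h_k=s$. All flags then vanish and $\psi=s$, and the distribution of $X$ is the same for both $s$. As in Step 3, every function has risk at least $W_s/16$ under $P_s$ for some $s$.

Finally, let the observational mechanism of $t$ output $0$ with an independent small probability $\eta$. The observational distribution becomes $(1-\eta)P_1+\eta P_0$, and $P_0$ is unchanged. Both risk bounds persist up to a factor $2$, and a small $\delta$ completes the proof.
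\end{proof}

\section{Linear Models and Interventions on Districts}

Theorem~\ref{main} ranges over nonlinear models. In the linear Gaussian case, the frontiers can be merged by generalized least squares on the equations that are not intervened on. This is close in spirit to anchor regression \cite{Rothenhausler}.

\begin{proposition}
In Setting~\ref{setting}, let $\mathcal G$ be acyclic, put $U=V\setminus T$, and write $X^Y=Y$. Suppose that
\[
X^v=\sum_{u\in pa(v)}\theta_{vu}X^u+\varepsilon_v\qquad(v\in U),
\]
where $\varepsilon_U$ is centered Gaussian with invertible covariance matrix $\Sigma$. The mechanisms of the targets are arbitrary. Then a single linear function is $1$-competitive.
\end{proposition}

\begin{proof}
Put $d_Y=1$ and $d_v=-\theta_{vY}$ for $v\in U\setminus\{Y\}$, where absent edges have coefficient $0$. For $Y\in K\subseteq U$, let
\[
r_K=\frac{d_K^\top\Sigma_{KK}^{-1}\varepsilon_K}{d_K^\top\Sigma_{KK}^{-1}d_K}.
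\]
This variable has the least variance among the combinations $w^\top\varepsilon_K$ with $w^\top d_K=1$, so $\Var r_U\leq\Var r_K$. Substituting the structural equations gives $r_K=Y-g_K(X)$, where $g_K$ is linear in the predictors of $K\cup pa(K)$.

Now let $K=K_i$. The Gaussian variable $r_K$ is uncorrelated with $\varepsilon_K-r_Kd_K$ and hence independent of it. Both are jointly independent of the exogenous variables at $A_i\setminus K$, since no bidirected edge joins this set to $K$. All children of $Y$ in $A_i$ lie in $K$, so adding a multiple of $d_K$ to $\varepsilon_K$ changes no variable of $A_i$ except $Y$. It follows that $X^{F_i}$ is independent of $r_K$. Therefore $R_e(f_{F_i})=\Var r_K\geq\Var r_U=R_e(g_U)$, and Corollary~\ref{upper} completes the proof.
\end{proof}

Section~6 of \cite{Xiang} permits some interventions on the district of $Y$. Corollary~\ref{dichotomy} does not extend to that setting.

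\begin{proposition}
The graph with edges $I\to X^1\leftrightarrow X^2\leftrightarrow Y\leftrightarrow X^3$ and $X^1\to X^3$ has the two incomparable frontiers $\{2\}$ and $\{1,3\}$. Nevertheless, every model for it has a single $1$-competitive function.
\end{proposition}

\begin{proof}
Inspection of the two paths from $I$ to $Y$ shows that the stable sets are $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,3\}$. Each of the last two is the Markov blanket of $Y$ in the subgraph that it induces together with $Y$. Put $f=f_{\{2\}}$, $f'=f_{\{1,3\}}$ and $\mu=f_\emptyset$. In each environment, $Y$ is independent of $X^1$, and $X^3$ is independent of $X^2$ given $X^1$. Hence $E_e[f'\mid X^1,X^2]=E_e[Y\mid X^1]=\mu$, so $f$ and $f'$ are uncorrelated. Thus
\[
R_e(f+f'-\mu)=\Var_eY-\Var_ef-\Var_ef'\leq\min\{R_e(f),R_e(f')\}=R_e^*.\qedhere
\]
\end{proof}

\section{Discussion}

The number of maximal stable frontiers is exactly the number of prediction functions that must be kept to guarantee the performance of the best stable regression. When it exceeds one, no averaging or switching rule that sees only the current predictor vector has a uniform multiplicative guarantee. Knowing the distribution of the predictors in the test environment removes the obstacle. The conditional variance of $Y$ given $X^{F_i}$ is invariant, and its mean under $P_e$ is $R_e(f_{F_i})$, so the best frontier is determined without test responses.

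Our lower bounds concern ratios of squared-error risks, and the large ratios come from rare events. We have not determined the largest additive loss for a bounded response. It also remains open which graphs permit merging when interventions act on relatives of the response.

\begin{thebibliography}{99}
\small
\bibitem{Alpern} B.~Alpern and F.~B. Schneider. Key exchange using `keyless cryptography'. \emph{Information Processing Letters} 16, 1983.
\bibitem{Arieli} I.~Arieli, Y.~Babichenko and R.~Smorodinsky. Robust forecast aggregation. \emph{Proceedings of the National Academy of Sciences} 115, 2018.
\bibitem{Bongers} S.~Bongers, P.~Forr\'e, J.~Peters and J.~M. Mooij. Foundations of structural causal models with cycles and latent variables. \emph{Annals of Statistics} 49, 2021.
\bibitem{Forre} P.~Forr\'e and J.~M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.
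\bibitem{Gertner} Y.~Gertner, Y.~Ishai, E.~Kushilevitz and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{Journal of Computer and System Sciences} 60, 2000.
\bibitem{Kamath} P.~Kamath, A.~Tangella, D.~J. Sutherland and N.~Srebro. Does invariant risk minimization capture invariance? \emph{AISTATS}, 2021.
\bibitem{Kostin} J.~Kostin, K.~Jalaldoust, E.~Bareinboim, S.~Kpotufe and F.~Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.
\bibitem{Kuhne} L.~K\"uhne, F.~Schur and J.~Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
\bibitem{Liu} M.~Liu, X.~Zheng, X.~Sun, F.~Fang and Y.~Wang. Which invariance should we transfer? A causal minimax learning approach. \emph{ICML}, 2023.
\bibitem{Magliacane} S.~Magliacane, T.~van Ommen, T.~Claassen, S.~Bongers, P.~Versteeg and J.~M. Mooij. Domain adaptation by using causal inference to predict invariant conditional distributions. \emph{NeurIPS}, 2018.
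\bibitem{Pfister} N.~Pfister, E.~G. Williams, J.~Peters, R.~Aebersold and P.~B\"uhlmann. Stabilizing variable selection and regression. \emph{Annals of Applied Statistics} 15, 2021.
\bibitem{Richardson} T.~Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scandinavian Journal of Statistics} 30, 2003.
\bibitem{RS} T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Annals of Statistics} 30, 2002.
\bibitem{Rojas} M.~Rojas-Carulla, B.~Sch\"olkopf, R.~Turner and J.~Peters. Invariant models for causal transfer learning. \emph{Journal of Machine Learning Research} 19, 2018.
\bibitem{Rothenhausler} D.~Rothenh\"ausler, N.~Meinshausen, P.~B\"uhlmann and J.~Peters. Anchor regression: heterogeneous data meet causality. \emph{Journal of the Royal Statistical Society B} 83, 2021.
\bibitem{Shpitser} I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}, 2006.
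\bibitem{Xiang} H.~Xiang. Stable blanket with hidden variables and cycles. arXiv:2605.01856, 2026.
\end{thebibliography}

\end{document}
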